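# Universal scaling laws at the jamming threshold of Gaussian constraints on mean-convex hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SAT-UNSAT threshold of non-convex continuous constraint satisfaction problems is conjectured to be universal. We study Gaussian linear constraints on the level sets of any function with bounded Hessian whose level sets are uniformly star-shaped and uniformly mean-convex. We assume no symmetry and use no formula for the free energy. The results concern equilibrium pure phases at small pressure, with the thermodynamic limit taken before the zero temperature limit. For negative margin, we prove that the excess of contacts is of the order of the square root of the pressure, and that replica symmetry is broken on every scale above a crossover that vanishes at jamming. The gap and force densities obey Wyart's marginality relation up to constant factors, together with two-sided power-law bounds corresponding to $1/3\le\gamma<1/2$ and $0<\theta\le1$. For positive margin, jamming is hypostatic and non-critical, even when the problem is non-convex. We do not prove that the exponents exist. We prove that they are those of hard spheres whenever the Parisi function at jamming is regularly varying.

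## I. Introduction

A constraint satisfaction problem (CSP) with continuous variables jams when its set of solutions shrinks to nothing. In packings of soft spheres this threshold obeys robust laws. The number of contacts equals the number of degrees of freedom, and under compression the excess grows like the square root of the pressure [1, 2]. Small gaps have density $h^{-\gamma}$ and small forces have density $f^\theta$. Wyart argued that marginal stability imposes $\gamma=1/(2+\theta)$ [3]. The replica solution in infinite dimension gives $\gamma\simeq0.41269$ and $\theta\simeq0.42311$ [4].

The same values appear in the spherical perceptron with negative margin [5]. Franz, Parisi, Sevelev, Urbani and Zamponi [6] derived its scaling theory on both sides of the threshold. They conjectured that full replica symmetry breaking, with the same scaling solution, governs a large class of non-convex CSPs. They also asked which features of a model select its universality class. Replica computations support the conjecture in multilayer networks [7].

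Two rigorous advances came in 2026. Parisi and Zamponi derived Wyart's relation from the scaling equations [8]. A preprint of OpenAI established the exponents for the spherical perceptron at margin $-1$, through a Parisi formula and a computer-assisted contraction [9]. That work is the closest to ours. For its one model it contains cumulative versions of Theorem 1(iii), the estimate (17), and the existence of the exponents. Its starting point is the exact solution of the model, which a general member of a universality class does not have.

Here we prove the scaling laws for an infinite-dimensional family of models without solving them. The sphere is replaced by a general hypersurface, which need not bound a convex body. Within this family, criticality is decided by the sign of the *mean* curvature as seen from the set of solutions.

The proof has three ingredients. The first is a sum rule that relates gaps and forces to the curvature between two equilibrium configurations. The second is a spectral bound, uniform over configurations, which shows that only the mean curvature enters the sum rule. The third is a replicon inequality, which we obtain from the same bound after coupling the system to a small auxiliary spin glass.

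The spectral bound combines Gordon's inequality [10] with Subag's use of many orthogonal replicas [11], and is related to the Wasserstein bound of [12]. The auxiliary system is in the spirit of Mourrat's enriched models [13].

In Sec. II we define the models and state the results. In Sec. III we give the basic equations. In Sec. IV we prove marginal stability and count the contacts, and in Sec. V we derive the critical properties. The Appendices prove the preliminary statements of Sec. III.

## II. Definition of the models and results

### A. Constraints on a hypersurface

Let $A$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries, where $M=\lfloor\alpha N\rfloor$. The constraints are
$$h_\mu(X)=(AX)_\mu-\sigma\ge0 .$$
The configuration spaces are the level sets of a deterministic $C^2$ function $\Phi=\Phi_N$ on $\mathbb R^N$, with $\Phi(0)=0$. We make two assumptions, with $K\ge1$ independent of $N$.

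**(H1)** $\nabla\Phi(0)=0$, $\|\nabla^2\Phi\|\le K$, and $X\cdot\nabla\Phi(X)\ge|X|^2/K$.

**(H2)** For every ball of radius $\sqrt N/K$ there is a symmetric matrix $\mathcal K$ with $\|\mathcal K\|\le K$ and $\operatorname{Tr}\mathcal K\ge N/K$, such that $\nabla^2\Phi\succeq\mathcal K$ on the ball.

By (H1) the level sets are star-shaped, and (H2) is a uniform form of positive mean curvature. Examples include:

- $\Phi=\frac12X\cdot\Sigma^{-1}X$, the spherical perceptron with any pattern covariance $\Sigma$ whose spectrum is bounded away from $0$ and $\infty$;
- every uniformly convex function with bounded Hessian and minimum at the origin;
- non-convex functions such as $\frac12|X|^2+2\sum_{i\le N/3}(1-\cos X_i)$.

We consider two regimes. For $\sigma<0$ and $\alpha>2$, the polytope $\{h\ge0\}$ is bounded with high probability, and the SAT-UNSAT threshold is the maximum of $\Phi$ on it. For $\sigma>0$ and $\alpha<2$, it is non-empty with high probability and avoids the origin, and the threshold is the minimum of $\Phi$. The critical hypersurface is touched from inside in the first case and from outside in the second.

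We approach the threshold from the UNSAT side, fixing a Lagrange multiplier $\epsilon$ instead of the level:
$$H(X)=\frac1{2\epsilon}\sum_\mu (h_\mu)_-^2+\operatorname{sgn}(\sigma)\,\Phi(X).\tag{1}$$
The forces are $f_\mu=(h_\mu)_-/\epsilon$. Their mean is of order one (Lemma 7), so $\epsilon$ is comparable to the pressure. The Gibbs measure is proportional to $e^{-\beta H}dX$. We restrict it to a ball whose radius is a large multiple of $\sqrt N$. By Lemma 7 this restriction is inactive.

Constants in $\lesssim$ and $\asymp$ depend only on $\alpha,\sigma,K$ unless indicated. We take $\epsilon$ small, and then $\beta$ large depending on $\epsilon$.

### B. Phases and observables

For a general sequence $\Phi_N$, limits exist only along subsequences, and several phases may coexist. Proposition 5 shows that every limiting Gibbs-averaged gap distribution is a mixture of those of *pure phases*. As usual, these are limits of models with vanishing perturbations. They are defined in Appendix B.

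A pure phase has a gap distribution, a self-overlap $Q=\lim|X|^2/N$, and an overlap distribution $\zeta$ on $[0,Q]$. We set
$$\lambda(t)=\epsilon+\beta\int_{Q-t}^Q\zeta([0,q])\,dq,\qquad 0\le t\le Q .\tag{2}$$
The derivative $\dot\lambda$ is the rescaled Parisi function, proportional to the function $y$ of [6].

A *zero temperature phase* is a limit point of pure phases as $\beta\to\infty$, with weak convergence of the gap distribution and pointwise convergence of $\lambda$. Its isostaticity index $c$ is $\alpha$ times the fraction of negative gaps. We write $\rho(h)$ and $p(f)$ for suitable versions of the densities of positive gaps and positive forces.

### C. Results

**Theorem 1.** *Assume (H1), (H2), $\sigma<0$ and $\alpha>2$. There are $\epsilon_0,\bar t,\delta>0$, depending only on $\alpha,\sigma,K$, such that for $\epsilon\le\epsilon_0$ every zero temperature phase has a crossover scale $t_*>0$ with $\lambda(t_*)\asymp\sqrt\epsilon$ and the following properties.*

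*(i) The excess of contacts satisfies $c-1\asymp\sqrt\epsilon$.*

*(ii) For $t_*\le t'\le t\le\bar t$,*
$$\Big(\frac{t'}t\Big)^{1/3}\lesssim\frac{\lambda(t')}{\lambda(t)}\lesssim\Big(\frac{t'}t\Big)^{1/4},\qquad t^{1/3}\lesssim\lambda(t)\lesssim t^{1/4+\delta},\qquad\dot\lambda(t)\asymp\frac{\lambda(t)}t .$$

*(iii) For $t_*\le t\le\bar t$,*
$$\rho(h)\asymp\frac{\lambda(t)}{\sqrt t}\quad\text{if }h\asymp\sqrt t,\qquad\quad p(f)\asymp\frac{\lambda(t)^2}{\sqrt t}\quad\text{if }f\asymp\frac{\sqrt t}{\lambda(t)} .$$
*For smaller $h$ and $f$, the densities stay comparable to their values at $t=t_*$.*

Eliminating $t$ gives, between the crossover and a fixed small scale and with a new $\delta>0$,
$$h^{-1/3}\lesssim\rho(h)\lesssim h^{-1/2+\delta},\qquad f\lesssim p(f)\lesssim f^{\delta},\qquad p\Big(\frac1{\rho(h)}\Big)\asymp h\,\rho(h)^2 .\tag{3}$$
For power laws, the last relation is exactly $\gamma=1/(2+\theta)$.

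By (ii), $t_*\lesssim\epsilon^{3/2}$, and $\dot\lambda$ changes by at least a factor two on every interval $[t,Ct]$ in the scaling range. At jamming there are therefore infinitely many levels of replica symmetry breaking, present on all small scales. The crossover has the form predicted for the sphere in [6].

**Theorem 2.** *Assume (H1), (H2), $\sigma>0$ and $0<\alpha<2$. For small $\epsilon$, every zero temperature phase has $1-c\gtrsim1$. Moreover $\rho\asymp1$ and $p\asymp1$ on an interval $(0,\bar t)$ independent of $\epsilon$.*

The last result identifies the only pure power law that can occur in Theorem 1.

**Theorem 3.** *In the setting of Theorem 1, let $(\lambda_J,\rho_J,p_J)$ be a limit point as $\epsilon\to0$. Suppose that $\lambda_J(ut_n)/\lambda_J(t_n)\to u^a$ for all $u>0$, along some sequence $t_n\to0$. Then $a=a_*=0.293653\ldots$, the constant of [9]. In particular, if $\lambda_J$ is regularly varying at $0$, then*
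$$\rho_J(h)=h^{-\gamma+o(1)},\qquad p_J(f)=f^{\theta+o(1)},\qquad\dot\lambda_J(t)=t^{-1/\kappa+o(1)},$$
*with the hard sphere values $\gamma=1-2a_*$, $\theta=1/\gamma-2$ and $\kappa=1/(1-a_*)$.*

Theorems 1 and 2 use no numerical input.

## III. Basic equations

### A. The Parisi diffusion

Fix $Q$ and $\zeta$, and put $t=Q-q$. Dots and primes denote derivatives in $t$ and $z$. Define
$$\chi=\lambda-\epsilon,\qquad\ell=\log\lambda,\qquad\tau(t)=\int_0^t\lambda^{-2} .$$
Since $\lambda$ is concave and non-decreasing, $0\le\dot\ell\le1/t$ and $\tau\ge t/\lambda^2$.

As in [6], we write the Parisi equation and its diffusion in the form
$$\dot m=\tfrac12m''+\dot\ell\,m(1+m'),\quad m(0,z)=z_-;\qquad dz_q=\dot\ell\,m\,dq+dw_q,\quad z_0=-\sigma,\tag{4}$$
where $w$ is a Brownian motion. Let $P(t,z)$ be the density of $z_{Q-t}$, and set
$$b=-m',\qquad\varphi=m/\lambda,\qquad g=z+m,\qquad\pi=\mathbb P(z_Q<0\mid z_{Q-t}=z).$$
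Itô's formula gives
$$\begin{aligned}d\varphi&=-(b/\lambda)\,dw,& dg&=(1-b)\,dw,\\ db&=-\dot\ell\,b(1-b)\,dq+b'\,dw,\qquad& d(z/\lambda)&=(dw+\dot\ell\,g\,dq)/\lambda .\end{aligned}\tag{5}$$
Thus $\varphi$ and $g$ are the conditional expectations of the final force $\varphi_Q=(z_Q)_-/\epsilon$ and of the final positive gap $(z_Q)_+$.

We will use the averages
$$B=\alpha\mathbb Eb,\qquad S=\alpha\mathbb E\,b(1-b),\qquad W(t)=\int_0^t\Big[\frac S\lambda+\epsilon\,\frac{\alpha\mathbb Eb^2}{\lambda^2}\Big].$$
With $c=\alpha\mathbb P(z_Q<0)$, they satisfy
$$B(0)=c,\qquad\dot B=\dot\ell S,\qquad\alpha\mathbb E\varphi g\le W,\qquad\frac d{dt}\frac{\chi B}\lambda=\dot\lambda\dot W .\tag{6}$$
The martingale ending at $z_Q$ is $z+\chi\varphi$, with differential $(1-\chi b/\lambda)\,dw$. Hence $-W(t)/\alpha$ is the mean conditional covariance of $\varphi_Q$ and $z_Q$ given $z_{Q-t}$.

Let $\Theta$ be the standard normal distribution function.

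**Lemma 4.** *Put $x=z/\sqrt t$. Then $0\le b\le1$ and $0\le-b'\lesssim t^{-1/2}$. Moreover:*

*(a) For $z\le0$ we have $b\ge1/6$, $g\le\sqrt t$ and $1-b\le1/|x|$. For $z\ge0$ we have $m\le\sqrt t$ and $b\lesssim e^{-x^2/4}$. Also $\int b(1-b)\,dz\le2\sqrt t$.*

*(b) For $|x|\le R$, the quantities $b$, $1-b$, $m/\sqrt t$ and $g/\sqrt t$ are at least a positive constant depending on $R$.*

*(c) $1-\pi\ge\Theta\big(z/(\lambda\sqrt\tau)\big)$, and $1-b\le1-\pi\le\exp\big(-z_-^2/(2\lambda^2\tau)\big)$.*

### B. Input from the microscopic model

Let $\mathcal T=\{Q-q:q\in\operatorname{supp}\zeta\}$.

**Proposition 5.** *For large $\beta$, every subsequential limit of the disorder and Gibbs average of the empirical gap distribution is a mixture of gap distributions of pure phases. In a pure phase the following statements hold.*

*(a) The gap distribution is the law of $z_Q$.*

*(b) Fix $t\in\mathcal T$, an integer $n$, and events for $A$ whose probability tends to one. Along a sequence $N\to\infty$, there are matrices in these events and configurations $X^0,\dots,X^n$ such that:*

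- *the self-overlaps tend to $Q$, and the mutual overlaps tend to $Q-t$;*
- *the joint empirical law of the gaps converges, with its second moments, to the terminal law of $n+1$ copies of (4) that coincide up to $q=Q-t$ and then evolve independently;*
- *$\nabla H(X^i)\cdot X^j/N\to\delta_{ij}/\beta$;*
- *$H(X^i)\le\min H+\eta_\beta N$, where $\eta_\beta\to0$ as $\beta\to\infty$.*

*(c) We have $0\notin\mathcal T$, and every $t\in\mathcal T$ satisfies the replicon inequality*
$$\alpha\mathbb Eb^2\le\lambda^2/\chi^2 .\tag{7}$$

**Lemma 6.** *(a) Fix $L,\eta>0$ and a deterministic family of at most $e^{LN}$ symmetric matrices of norm at most $1/4$. There is an $n$ such that, with probability tending to one,*
$$\frac1n\sum_{i\le n}v_i\cdot(A^TDA+\mathcal K)v_i\ge\frac1N\sum_\mu\frac{D_\mu}{1+D_\mu}-1+\frac{\operatorname{Tr}\mathcal K}N-2\|\mathcal K\|^2-\eta\tag{8}$$
*for all $\mathcal K$ in the family, all diagonal $D$ with entries in $[0,L]$, and all orthonormal $v_1,\dots,v_n$.*

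*(b) Take the matrices $\mathcal K$ of (H2) for balls centered on a $\sqrt N/(2K)$-net of the configuration ball. There are constants $\eta_0>0$ and $n$ such that the following holds with probability tending to one. If $I$ is a set of at least $(1-\eta_0)N$ rows, and $v_1,\dots,v_n$ are orthonormal with $|A_Iv_i|^2\le\eta_0$, then $\frac1n\sum_iv_i\cdot\mathcal Kv_i\ge1/(2K)$ for all these $\mathcal K$.*

**Lemma 7.** *Let $\eta$ be small enough, depending on $\epsilon$. With probability tending to one, every $X\in\mathbb R^N$ with $H(X)\le\min H+\eta N$ satisfies*
$$|X|^2\asymp N,\qquad\sum_\mu f_\mu\gtrsim N,\qquad|f|^2\lesssim N .$$
*If $\sigma<0$ and $\eta'>0$, then also $\#\{\mu:h_\mu\le\eta'\}\ge(1-\eta')N$, provided $\eta$ is small depending on $\eta'$.*

By Proposition 5(b) and Lemma 7, $Q\asymp1$, $\mathbb E\varphi_Q\gtrsim1$ and $\mathbb E\varphi_Q^2\lesssim1$. Cauchy–Schwarz gives $c\gtrsim1$, hence $\mathbb Eb^2\ge(c/\alpha)^2\gtrsim1$. Since $\mathbb E\varphi_Q=m(Q,-\sigma)/\lambda(Q)$ and $\mathbb E\varphi_Q^2\ge\int_0^Q\mathbb Eb^2/\lambda^2$, we obtain
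$$Q\asymp1,\qquad\tau(Q)\lesssim1,\qquad\lambda(Q)\asymp1,\qquad W\gtrsim\epsilon\tau .\tag{9}$$

**Lemma 8.** *For $t\le Q/2$ we have $P\lesssim1/\lambda$, and*
$$-C\Big(1+\frac{z_+}\lambda+\int_t^Q\frac{\dot\lambda(u)}{\sqrt u}\,du\Big)\le\frac{\lambda P'}P\le C\Big(1+\frac{z_-}\lambda\Big).\tag{10}$$

Lemmas 6 and 7 are proved in Appendix A, Proposition 5 in Appendix B, and Lemmas 4 and 8 in Appendix C.

### C. The sum rule and the mean curvature

Let $s=-\operatorname{sgn}\sigma$ and $t\in\mathcal T$. Proposition 5(b) gives
$$(\nabla H(X^1)-\nabla H(X^2))\cdot(X^1-X^2)/N\to2/\beta .$$
Here $\nabla H=-A^Tf-s\nabla\Phi$, and the first term contributes $2W(t)$. Hence
$$W(t)=\frac1\beta+s\,k(t)\,t,\qquad k(t)=\lim\frac{(\nabla\Phi(X^1)-\nabla\Phi(X^2))\cdot(X^1-X^2)}{|X^1-X^2|^2},\tag{11}$$
with $|k|\le K$.

Let $\nu$ be the image of $\zeta$ under $q\mapsto Q-q$, so that $\chi(t)=\beta\int(t\wedge u)\,\nu(du)$. Integrating the last identity in (6) gives, for $t\in\mathcal T$,
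$$\frac{\chi B}\lambda=\beta\int W(t\wedge u)\,\nu(du)=1+s\beta\int k(t\wedge u)\,(t\wedge u)\,\nu(du)=1+O(\chi).\tag{12}$$

Near isostaticity, $k(t)$ is bounded below in terms of the mean curvature alone.

**Lemma 9.** *There is a constant $\eta_1>0$ with the following property. Suppose that $c\ge1-\eta_1$, $t\in\mathcal T$ and $S(t)+B(t)-c\le\eta_1$. Then $k(u)\ge1/(2K)$ at every $u\in\mathcal T$ with $u\le t$ and $\chi(u)\ge C\epsilon$. Consequently, at $t$,*
$$s\Big(\frac{\chi B}\lambda-1\Big)\ge\frac\chi{2K}-C\epsilon .\tag{13}$$

*Proof.* The variable $z=g-\lambda\varphi$ has bounded second moment. By Lemma 4(b), small $S(t)$ therefore forces $t$ to be small.

The function $U=\alpha\mathbb E\pi(1-\pi)$ is non-decreasing in $t$, because $\pi$ is a martingale. Since $\pi\le b$, we have $U\le S+B-c$. Thus $U(u)\le\eta_1$.

Take $X^0,\dots,X^{2n}$ from Proposition 5(b) at $u$. Let $I$ be the set of constraints violated by $X^0$, so that $|I|/N\to c$. The normalized differences $v_i$ of the pairs $(X^{2i-1},X^{2i})$ are asymptotically orthonormal, and
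$$|A_Iv_i|^2\to\frac\alpha{2u}\,\mathbb E\big[(z^1_Q-z^2_Q)^2;\ z^0_Q<0\big].$$

Write $z_Q=(z_Q)_+-\epsilon\varphi_Q$. The difference of the positive parts has fourth moment $O(u^2)$ by (5). It contributes only on an event of probability $O(U(u))$, so its share of the expectation is $O(u\sqrt{\eta_1})$. The share of the forces is $O(\epsilon W(u))=O(\epsilon u/\chi(u))$, by (11) and $\chi(u)\le\beta u$.

All the configurations lie in one ball of the net. Lemma 6(b) now gives $k(u)\ge1/(2K)$. Finally, the points with $\chi<C\epsilon$ contribute $O(\epsilon)$ to the integral in (12), which proves (13). ∎

## IV. Marginal stability and the number of contacts

### A. The scale of small forces

At time $t$, the remaining fluctuation of a gap is at most of order $\sqrt t$, and that of a force is at most of order $\sqrt\tau$. The next lemma relates these two scales.

**Lemma 10.** *For every $\delta>0$ there is $C_\delta$ such that $S(t)\ge\delta(B(t)-c)$ implies $\tau(t)\le C_\delta\,t/\lambda(t)^2$.*

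*Proof.* Let $\Lambda^2=\tau\lambda^2/t$. We show that $S/(B-c)$ is small when $\Lambda$ is large. By (9), $t/\lambda^2\lesssim\Lambda^{-2}$, so $t\le Q/2$. Rescale so that $t=\lambda(t)=1$. Then (10) gives
$$P'/P\le C\Lambda^{-1}(1+z_-/\Lambda).\tag{14}$$

Differentiating $g=\mathbb E[(z_Q)_+\mid z]$ along the flow of (4) gives
$$1-b=\mathbb E\big[e^{-\int b\,d\ell};\ z_Q>0\ \big|\ z\big].$$
Fix a small $\eta$. If $\Lambda\ge2/\eta$, there is $t'<1$ with $\lambda(t')=\eta$. On paths that stay negative until $t'$, the exponential is at most $\eta^{1/6}$, by Lemma 4(a).

While the path is negative and $t'$ has not been reached, the process $z/\lambda$ has total drift at most $1/\eta$ and variance at most $1/\eta^2$. It thus reaches zero in this period with probability at most $2\Theta(\eta z+1)$. For $z\le-R$, with $R=R(\eta)$ large,
$$2\Theta(\eta z+1)\le\eta^{1/6}\Theta(\eta z/2)\le\eta^{1/6}(1-\pi),$$
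by Lemma 4(c). Hence $1-b\le2\eta^{1/6}(1-\pi)$ in this region. It follows that
$$b-\pi\ge\tfrac12(1-\pi),\qquad1-b\le4\eta^{1/6}(b-\pi).$$
Since $B-c=\alpha\mathbb E(b-\pi)$, the region $z\le-R$ contributes at most $4\eta^{1/6}(B-c)$ to $S$.

On $[-\Lambda,-R]$ we have $b-\pi\ge\Theta(-1)/2$. For $\Lambda\ge2R$, the infimum of $P$ on this interval is therefore $O((B-c)/\Lambda)$. By (14) and Lemma 4(a), the region $z>-R$ contributes $O((B-c)/\Lambda)$ to $S$. Choose first $\eta$ and then $\Lambda$. ∎

We record three facts that hold for both signs of $\sigma$. From now on, $o(1)$ refers to $\beta\to\infty$.

First, (9) and (11) give $\epsilon\tau\lesssim W\lesssim t+1/\beta$ on $\mathcal T$. Hence
$$W\lesssim t,\qquad\tau\lesssim t/\epsilon,\qquad\lambda\gtrsim\sqrt\epsilon\qquad\text{for }t\in\mathcal T,\ t\ge1/\beta .\tag{15}$$

Second, Lemmas 4 and 8 and Eq. (6) give
$$S\lesssim\sqrt t/\lambda,\qquad B-c\lesssim\sqrt t/\epsilon .\tag{16}$$
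The point $t_0=\min\mathcal T$ equals $\chi(t_0)/\beta$. So both quantities in (16) are $o(1)$ at $t_0$.

Third, call $(t_1,t_2)$ a *hole* if its endpoints are consecutive points of $\mathcal T$. On a hole $\lambda$ is affine, so $\tau(t_2)\ge t_2/(\lambda(t_1)\lambda(t_2))$. If $\tau\lesssim t/\lambda^2$ at $t_2$, then $\lambda(t_1)\asymp\lambda(t_2)$. Above $\max\mathcal T$, $\lambda$ is constant.

In both regimes we will now prove that
$$\tau(t)\asymp t/\lambda(t)^2\qquad\text{for }C/(\beta\epsilon)\le t\le Q .\tag{17}$$

### B. Negative margin

Lemma 7 and the bound $P(0,\cdot)\lesssim1/\epsilon$ give $c\ge1-o(1)$.

Let $t\in\mathcal T$ satisfy $\lambda\ge C_1\sqrt\epsilon$, with $C_1$ a large constant. By (7),
$$S=B-\alpha\mathbb Eb^2\ge B-1-3\epsilon/\lambda .\tag{18}$$
If $S\le\eta_1/4$, then (18) shows that Lemma 9 applies, and (13) and (18) give $S\ge\lambda/(4K)$. Otherwise $S\gtrsim1\gtrsim\lambda$. Using also (12) and (16), we get in both cases
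$$S\gtrsim\lambda,\qquad B-1\lesssim\lambda,\qquad t\gtrsim\lambda^4 .\tag{19}$$
Lemma 10 gives $\tau\lesssim t/\lambda^2$ at all these points.

Let $t_*$ be the smallest of them. It exists because $\lambda(\max\mathcal T)\asymp1$. By (19), $t_*\gtrsim\epsilon^2$, so $t_*>t_0$. Either $\lambda(t_*)=C_1\sqrt\epsilon$, or $t_*$ is the upper end of a hole across which $\lambda$ passes this value. In both cases $\lambda(t_*)\asymp\sqrt\epsilon$.

On $\mathcal T\cap[1/\beta,t_*]$, Eq. (15) also gives $\tau\lesssim t/\lambda^2$. So $\lambda$ is comparable across every hole whose upper end is at least $1/\beta$. Inside such a hole,
$$\tau(t)\le\tau(t_1)+t/\lambda(t_1)^2,$$
and $\tau(t_1)\lesssim1/(\beta\epsilon)$ if $t_1<1/\beta$. The same bound applies above $\max\mathcal T$. This proves (17). It also shows that $\lambda\asymp\sqrt\epsilon$ on $[1/\beta,t_*]$.

*Proof of Theorem 1(i).* By (19), $c\le B(t_*)\le1+C\sqrt\epsilon$. Lemma 9 applies at $t_0$ and gives, with $\chi=\chi(t_0)$,
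$$c+o(1)=B(t_0)\ge\Big(1+\frac\epsilon\chi\Big)\Big(1+\frac\chi{2K}-C\epsilon\Big)\ge1+\sqrt{\frac\epsilon K}-C\epsilon .$$
The gap density is $O(1/\epsilon)$ uniformly in $\beta$, so $c$ passes to the limit. ∎

### C. Positive margin

We claim that $1-c\gtrsim1$. We may suppose that $c\ge1-\eta_1/4$.

Let $t\in\mathcal T$ with $t>2K/\beta$. By (15), $\chi\gtrsim\sqrt\epsilon$. If Lemma 9 applied at $t$, then (11) would give $W<0$. Hence $S+B-c>\eta_1$. Inequality (18) remains valid, and together these give $S\ge\eta_1/4$. So Lemma 10 applies at $t$.

Next, $\alpha\mathbb E\varphi g\le W\lesssim t$. By Lemma 4(b), $\mathbb P(|z|\le R\sqrt t)\le C_R\lambda$. By Lemma 4(a), $S\le C_R\lambda+C/R$. Thus $\lambda\gtrsim1$, and then $t\gtrsim1$ by (16).

It follows that $t_0\le2K/\beta$. Let $t_1$ be the largest point of $\mathcal T$ not exceeding $2K/\beta$. Either $t_1=\max\mathcal T$, or it is the lower end of a hole across which $\lambda$ is comparable. In both cases $\chi(t_1)\gtrsim1$. By (16), Lemma 9 applies at $t_1$, and (13) gives
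$$c\le1-\chi(t_1)/(2K)+C\epsilon .$$
This proves the claim.

Finally, (12) at $t_0$ gives $c+o(1)\ge1-K\chi(t_0)$. Hence $\lambda\asymp1$ on $[t_0,Q]$. Since $\tau(t_0)\lesssim1/(\beta\epsilon)$, Eq. (17) follows.

## V. The SAT-UNSAT transition and its critical properties

### A. Gap and force distributions

Throughout this subsection $\beta^{-1/2}\le t\le Q/2$, and $\bar P(t)=P(t,0)$.

By (17), $t\dot\tau\gtrsim\tau$. So $\tau(t')\le(t'/t)^{\delta}\tau(t)$ for $t'\le t$ in the range of (17), with some $\delta>0$. The integral in (10) is therefore at most $C\int_t^Q\tau(u)^{-1/2}du/u\lesssim\lambda/\sqrt t$. Since $\sqrt t\lesssim\lambda$, we obtain
$$P(t,z)\le\bar P(t)\,e^{C|z|/\sqrt t},\qquad P(t,z)\gtrsim_R\bar P(t)\quad\text{for }|z|\le R\sqrt t .\tag{20}$$
By Lemma 4 and (17), $b$ approaches its limits $0$ and $1$ with Gaussian tails on the scale $\sqrt t$. Consequently
$$S\asymp\sqrt t\,\bar P,\qquad W\gtrsim t^{3/2}\bar P/\lambda,\qquad\mathbb E|b'|\asymp\bar P .\tag{21}$$

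**Lemma 11.** *For $t'\le t$ in this range,*
$$\bar P(t)\lesssim\bar P(t')\lesssim\frac{\lambda(t)}{\lambda(t')}\,\bar P(t).\tag{22}$$
*Moreover $\rho(h)\asymp\bar P(t)$ for $h\asymp\sqrt t$, and $p(f)\asymp\lambda(t)\bar P(t)$ for $f\asymp\sqrt{\tau(t)}$.*

*Proof.* The Feynman–Kac formula for the forward equation of (4) reads
$$P(t',z)=\mathbb E\big[P(t,Z_t)\,e^{\int_{t'}^tb\,d\ell}\big],\qquad dZ_u=dw_u-\dot\ell\,m\,du,\quad Z_{t'}=z .\tag{23}$$
The drift of $Z$ is non-positive. So is the drift $-\dot\ell g/\lambda$ of $Z/\lambda$.

While $Z\le0$, the accumulated drift of $Z/\lambda$ has size at most $\int_0^t\dot\ell\sqrt u\,\lambda^{-1}du\lesssim\sqrt{\tau(t)}$. Here the times $u\le C/(\beta\epsilon)$ contribute only $O(\beta^{-1/2}\epsilon^{-3/2})$. Considering the last time at which $Z$ was non-negative, we find
$$\frac{Z_t}{\lambda(t)}\ge-\frac{z_-}{\lambda(t')}-2\sup_{t'\le u\le t}\Big|\int_{t'}^u\frac{dw}\lambda\Big|-C\sqrt{\tau(t)},\qquad Z_t\le z+w_t-w_{t'} .\tag{24}$$
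For each starting point used below, $Z_t/\sqrt t$ thus has uniform Gaussian tails. Taking $z=0$ and using (20) proves (22).

*Gaps.* Take $t'=0$ and $z=\sqrt t$. The lower bound $\rho(\sqrt t)\gtrsim\bar P(t)$ is immediate. For the upper bound, let $T$ be the first time that $Z\le\sqrt t/2$, capped at $t$.

Before $T$ we have $b\lesssim e^{-t/(16u)}$, so $\int_0^Tb\,d\ell\lesssim1$. The rest of the exponential in (23) is at most $\lambda(t)/\lambda(T)\le t/T$. Up to a time $u\le T$, the drift accumulates at most $2\sqrt u$. Hence $t/T$ has an exponential tail, and Cauchy–Schwarz gives the upper bound. Other values $h\asymp\sqrt t$ follow from (22).

*Forces.* We have $p(f)=\epsilon P(0,-\epsilon f)$ and $\lambda(0)=\epsilon$. Thus
$$p(f)=\lambda(t)\,\mathbb E\big[P(t,Z_t)\,e^{-\int_0^t(1-b)\,d\ell}\big],\qquad Z_0=-\epsilon f .$$
The upper bound follows from (20) and (24).

With probability bounded below, $\sup_{u\le t}|\int_0^udw/\lambda|\le f/2$. On this event $Z_u/\lambda(u)\le-f/2$ throughout. Lemma 4(c) then gives
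$$\int_0^t(1-b)\,d\ell\le\int_0^te^{-f^2/(8\tau(u))}\,d\ell\lesssim1 .$$
In the last step we use the power decay of $\tau$, and the times $u\le C/(\beta\epsilon)$ contribute $o(1)$. This proves the lower bound. ∎

*Proof of Theorem 2.* We have $\bar P(Q/2)\asymp1$, by (20) and the bounded second moment of $z$. Since $\lambda\asymp1$, Eq. (22) gives $\bar P\asymp1$. Apply Lemma 11 and Sec. IV C, and let $\beta\to\infty$. ∎

### B. The scaling laws

We now prove parts (ii) and (iii) of Theorem 1. All estimates are uniform in $\beta$, so they pass to zero temperature phases.

**The marginality relation.** On $\mathcal T\cap[t_*,Q/2]$ we have $S\gtrsim\lambda$ and $W\lesssim t$. By (21),
$$\bar P(t)\asymp\lambda(t)/\sqrt t .\tag{25}$$
Across a hole in this range, $\lambda$ is comparable, and so is $\bar P$ by (22). Applying (25) at both ends gives $t_1\asymp t_2$. If $t_1$ is the last point of $\mathcal T$ below $Q/2$, then $\lambda(t_1)\asymp1$, and $t_1\gtrsim1$ by (19).

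Therefore (25) holds on all of $[t_*,Q/2]$. Below $t_*$ we have $\lambda\asymp\sqrt\epsilon$, so $\bar P\asymp\bar P(t_*)$. Lemma 11 and (17) now prove (iii).

**The exponent 1/3.** Differentiating (4) twice and applying Itô's formula gives
$$-\frac d{dt}\mathbb E|b'|=\dot\ell\,\mathbb E(3b-1)|b'|=\dot\ell\Big[\frac12\mathbb E|b'|-\frac32\int b(1-b)P'\,dz\Big].$$
The second equality uses $(b(1-b))'=(2b-1)|b'|$ and an integration by parts.

By the upper bound in (10), together with (20) and (21), the last integral is at most $C\sqrt\tau\,\mathbb E|b'|$. Since $\int\sqrt\tau\,dt/t\lesssim1$ over our range, integration yields
$$\bar P(t')\gtrsim\big(\lambda(t)/\lambda(t')\big)^{1/2}\,\bar P(t).$$
Combined with (25), this gives $\lambda(t')/\lambda(t)\gtrsim(t'/t)^{1/3}$. Taking $t=Q/2$ gives $\lambda(t')\gtrsim t'^{1/3}$.

**The exponent 1/4.** The upper bound in (22) and (25) give $\lambda(t')/\lambda(t)\lesssim(t'/t)^{1/4}$. There is thus a constant $L$ such that $\lambda(Lt)\ge2\lambda(t)$ and $\tau(Lt)\ge4\tau(t)$ whenever $t_*\le t\le Q/(2L)$. Concavity then gives $\dot\lambda\asymp\lambda/t$.

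**The strict improvement.** Put $u_j=L^jt$ for $j\le n$, where $u_n\asymp1$ and $u_n\le Q/2$. Start $Z$ from $0$ at time $t$, and define
$$G_j=\tau(u_j)^{-1/2}\sup_{u_{j-1}\le u\le u_j}\Big|\int_{u_{j-1}}^u\frac{dw}\lambda\Big| .$$
These variables are independent and have uniform Gaussian tails. By (24), on $[u_{j-1},u_j]$,
$$Z_u/\sqrt u\ge-C\Big(1+\sum_{i\le j}2^{i-j}G_i\Big).$$

Except with probability $e^{-n}$, we have $\sum_jG_j\le Cn$. Then $Z_u\ge-C'\sqrt u$ throughout at least half of the intervals. On each of these, $1-b\gtrsim1$ and $\ell$ increases by at least $\log2$. Hence $\int(1-b)\,d\ell\gtrsim n$.

Since $\lambda P\lesssim1$, formula (23) gives $\lambda\bar P(t)\lesssim t^{2\delta}$ for some $\delta>0$. By (25), $\lambda\lesssim t^{1/4+\delta}$. ∎

### C. Determination of the exponents

Let $m_0(x)=\mathbb E(x+G)_-$ with $G$ standard normal, and let $m_1=\Theta'/\Theta$. We use the following facts from [9, Sec. 1.4]. For $a\in[0,0.41]$, the equation
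$$\tfrac12\mathcal M_a''+\mathcal B_a\mathcal M_a'+(a-\tfrac12)\mathcal M_a=0,\qquad\mathcal B_a=\tfrac x2+a\mathcal M_a,\tag{26}$$
has a convex solution with $-1\le\mathcal M_a'\le0$ and $m_0\le\mathcal M_a\le m_1$. Let $E(a)$ be the lowest eigenvalue of $-\frac12\partial_x^2+V_a$, where $V_a=\frac12(\mathcal B_a^2+\mathcal B_a')$. Then $E(a)=a$ has a root $a_*\in(0.2936533,\,0.2936535)$. This enclosure is computer-assisted.

*Proof of Theorem 3.* Theorem 1(ii) gives $a\in[1/4,1/3]$. By a diagonal choice, there are pure phases whose functions $\lambda$, rescaled at $t_n$, converge to $t^a$, and for which $t_*/t_n\to0$. By concavity, the rescaled $\dot\ell$ tends to $a/t$.

Rescale $z$ and $m$ by $\sqrt{t_n}$, and $P$ by $\bar P(t_n)$. By (20), (25), (28) and interior parabolic estimates, a subsequence converges to solutions on $t>0$ of the equations with $\dot\ell=a/t$. These limits obey the same bounds.

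Let $m$ and $\tilde m$ be two such solutions of the equation for $m$, with parameters $a\le\tilde a<1/2$. The maximum principle and (28) give
$$\sup_z(m-\tilde m)_+(t)\lesssim(t/t')^a\sqrt{t'}\longrightarrow0\qquad(t'\to0).$$
So the limit profile is $\sqrt t\,\mathcal M_a(z/\sqrt t)$. The same comparison shows that $\mathcal M_a$ is non-decreasing in $a$.

In the variables $x=z/\sqrt t$ and $r=-\log t$, the density $\mathsf p=\sqrt t\,P$ solves
$$\partial_r\mathsf p=\tfrac12\mathsf p''-(\mathcal B_a\mathsf p)' .$$
Let $\psi$ be the positive ground state of $-\frac12\partial_x^2+V_a$, multiplied by $e^{-\int_0^x\mathcal B_a}$. It has Gaussian decay and satisfies $\frac12\psi''+\mathcal B_a\psi'=-E(a)\psi$. Thus $\int\mathsf p\psi\,dx$ is proportional to $e^{-E(a)r}$. By (20) and (25), it is comparable to $e^{-ar}$. Hence $E(a)=a$.

It remains to show that this equation has only one root. Equation (26) gives $V_a'=x/4+a(1-a)\mathcal M_a$. Integrating from $+\infty$,
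$$V_a(x)=\frac{x^2}8+\frac14-a(1-a)\int_x^\infty\mathcal M_a .$$
This potential is non-increasing in $a$, so $E(a)-a$ is strictly decreasing. Therefore $a=a_*$.

If $\lambda_J$ is regularly varying, then $\lambda_J(t)=t^{a_*+o(1)}$. The exponents follow from Theorem 1(ii) and (iii). ∎

## VI. Conclusions

For Gaussian linear constraints on any family of hypersurfaces satisfying (H1) and (H2), equilibrium jamming at negative margin is isostatic and critical. It obeys the square-root contact law and Wyart's relation, and it breaks replica symmetry on every small scale. At positive margin it is hypostatic and regular. Within this family, the sign of the mean curvature seen from the solutions is thus the feature that selects criticality. Non-convexity alone does not.

This falls short of the full conjecture of [6] in two respects. We have not excluded oscillations of $\lambda$ in $\log t$, so the hard sphere values are proved only under regular variation. We also have not shown that the support of the overlap distribution contains an interval. For the sphere at margin $-1$, both points are settled in [9]. Extending that rigidity argument to the present family is the natural next step. Non-linear and dilute constraints are not treated here.

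## Appendix A: Uniform estimates for the Gaussian matrix

We work on the event $\|A\|\le C$, whose complement is exponentially unlikely.

*Proof of Lemma 6.* Fix $D$ and $\mathcal K$. By continuity we may assume that $D$ is invertible. For a unit vector $v$,
$$v\cdot A^TDAv=\max_u\,[\,2u\cdot Av-u\cdot D^{-1}u\,].$$
Gordon's inequality [10] bounds the lower tail of the resulting min-max by twice the lower tail of an auxiliary problem. In that problem, $u\cdot Av$ is replaced by $(u\cdot G+|u|\,G'\cdot v)/\sqrt N$, with $G,G'$ independent standard Gaussian vectors.

Choose $u=D(1+D)^{-1}G/\sqrt N$, and use $2|u||G'\cdot v|/\sqrt N\le|u|^2+(G'\cdot v)^2/N$. The auxiliary value is then at least
$$\frac1N\sum_\mu\frac{D_\mu G_\mu^2}{1+D_\mu}+\min_{|v|=1}\Big[v\cdot\mathcal Kv-\frac{(G'\cdot v)^2}N\Big].$$
Let $e=G'/|G'|$, and let $r$ be the norm of the part of $v$ orthogonal to $e$. Since $\|\mathcal K\|\le1/4$,
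$$v\cdot\mathcal Kv-(e\cdot v)^2\ge-1+e\cdot\mathcal Ke+\tfrac12r^2-2r\|\mathcal K\|\ge-1+e\cdot\mathcal Ke-2\|\mathcal K\|^2 .$$
Also $e\cdot\mathcal Ke-\operatorname{Tr}\mathcal K/N\to0$ in probability. This proves (8), with $\eta/4$ in place of $\eta$, with probability tending to one for each fixed pair $(D,\mathcal K)$.

On $\{\|A\|\le C\}$, the mean of the $n$ smallest eigenvalues of $A^TDA+\mathcal K$ is $O(L/\sqrt n)$-Lipschitz in the Frobenius norm of $A$. By Gaussian concentration, a further deviation of $\eta/4$ has probability at most $2e^{-c'nN}$, where $c'>0$ does not depend on $n$. For large $n$ this beats a union bound over the family and over a grid of matrices $D$. This proves (a).

For (b), apply (a) to the matrices $\mathcal K/(16K^3)$ and $D=L\mathbf 1_I$. Take $L$ large, and then $\eta$ and $\eta_0$ small. ∎

*Proof of Lemma 7.* The gradient of $H$ is $C/\epsilon$-Lipschitz. Hence $|\nabla H(X)|^2\lesssim\eta N/\epsilon$. Up to errors that vanish with $\eta$,
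$$A^Tf=\operatorname{sgn}(\sigma)\nabla\Phi(X),\qquad\sigma\sum_\mu f_\mu-\epsilon|f|^2=\operatorname{sgn}(\sigma)\,X\cdot\nabla\Phi(X).\tag{27}$$

We also use the inequality $|f|\lesssim|A^Tf|+N^{-1/2}\sum_\mu|f_\mu|$. To prove it, note that by a union bound $|A^Tu|\ge|u|/2$ for all $\delta N$-sparse vectors $u$, if $\delta$ is a small constant. Apply this to the $\delta N$ largest entries of $f$. The remaining entries have norm at most $(\delta N)^{-1/2}\sum_\mu|f_\mu|$.

*Case $\sigma<0$.* Gordon's inequality gives $|(AX)_-|\ge(\sqrt{\alpha/2}-1-o(1))|X|$ for all $X$. Comparing with $H(0)=0$ gives $|X|^2\lesssim N$.

Suppose that fewer than $(1-\eta')N$ gaps are at most $\eta'$, where $\eta'\le\eta_0$. Enlarge this set of rows to a set $I$ of size $\lceil(1-\eta')N\rceil$. Let $v$ be a standard Gaussian vector in $\ker A_I$. By Lemma 6(b), $\mathbb E\,v\cdot\mathcal Kv\ge\eta'N/(3K)$ for the matrix $\mathcal K$ of a ball around $X$. Each $(Av)_\mu$ has variance at most $2$. For small fixed $u>0$,
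$$\frac{\mathbb EH(X+uv)-H(X)}N\le-\frac{u^2\eta'}{6K}+\frac C\epsilon e^{-\eta'^2/(4u^2)}+o(1).$$
The right side is below a negative constant if $u$ is small. This contradicts near-minimality for small $\eta$.

Taking $\eta'<|\sigma|/2$ gives $|AX|^2\gtrsim N$, hence $|X|^2\gtrsim N$. Now (27) gives, in turn, $\sum f_\mu\lesssim N$, $|f|^2\lesssim N$ and $\sum f_\mu\gtrsim N$.

*Case $\sigma>0$.* Since $\alpha<2$, the spherical perceptron is satisfiable at some positive margin with high probability [14]. So there is $X_0$ with $h(X_0)\ge0$ and $|X_0|^2\lesssim N$.

Comparing with $H(X_0)$ gives $|X|^2\lesssim N$ and $|h_-|^2\lesssim\epsilon N$. The latter forces $|X|^2\gtrsim N$. Next, $\sigma\sum f_\mu\le A^Tf\cdot X_0\lesssim N$, which gives $|f|^2\lesssim N$. Finally, (27) gives $\sum f_\mu\gtrsim N$. ∎

## Appendix B: Construction of the pure phases

We prove Proposition 5 at fixed $\epsilon$ and $\beta$.

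**Perturbations.** Let $\psi_1,\psi_2,\dots$ be smooth compactly supported functions that determine probability measures. Add a variable $Y$ on the unit sphere of $\mathbb R^{N'}$, with $N'=\lfloor\eta N\rfloor$. Add $N'$ Gaussian columns to $A$, and evaluate the constraints on $\hat X=(X,\delta\sqrt N\,Y)$. To $-\beta H$ we add three terms:

1. the source $\vartheta_0|X|^2+\sum_{j\le J}\vartheta_j\sum_\mu\psi_j(h_\mu)$;
2. an independent spherical mixed $p$-spin Hamiltonian for $Y$, with covariance $N'\xi(Y\cdot Y')$;
3. the two-species perturbation of [15] in the variables $X/|X|$ and $Y$, which is uniformly $o(N)$ with high probability.

Along a subsequence, the free energies converge for all $\vartheta$ and for countably many values of the other parameters. Choose $\vartheta$ where the convex limit is differentiable. The log-partition function has variance $O(N)$, so $|\hat X|^2/N$ concentrates. The averages of the $\psi_j$ converge to the derivatives divided by $\alpha$.

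Choose the parameters of the third term so that the two-species Ghirlanda–Guerra identities hold in the limit, for the system with two constraints removed. We call a subsequential limit an *approximant*.

A *pure phase* is a limit of approximants in which $\eta$, $\delta$ and the source tend to zero, and in which the largest atom of the overlap distribution tends to zero. For the source we require convergence of $\sum_j\vartheta_j\psi_j$ in $C^3$.

**The atoms can be made small.** Fix $q_0\in(0,1)$, and take $\xi(0)=\xi'(0)=0$ and
$$\xi''(q)=\big[1-q_0+(q_0^2-q^2)/2\big]^{-2}.$$
This series has positive even coefficients and radius of convergence larger than one.

Let $\zeta_0$ be Lebesgue measure on $[0,q_0]$ plus an atom of mass $1-q_0$ at $q_0$. The bracket equals $\int_q^1\zeta_0([0,r])\,dr$ for $q\le q_0$, and is at least this integral for $q\ge q_0$. By Talagrand's optimality criterion [16], $\zeta_0$ is the Parisi measure of the uncoupled $Y$ system.

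The uncoupled free energy is differentiable in each mixture coefficient, and the derivatives give the even moments of the overlap. The coupling changes the free energy by $O(\delta)$. By convexity, the law of $|Y\cdot Y'|$ in the approximant tends to $\zeta_0$ as $\delta\to0$.

By synchronization [15], $Y\cdot Y'$ is asymptotically a function of the total overlap $\hat X\cdot\hat X'/N$. So for small $\delta$, all atoms of the total overlap have mass at most $2(1-q_0)$.

**Mixtures.** The first $J$ averages of a limiting gap distribution are, up to the factor $\alpha$, coordinates of a subgradient of the unperturbed free energy at $\vartheta=0$. Every subgradient is a convex combination of limits of gradients. Gradients at points of differentiability are stable under convergence of convex functions [17, Theorems 25.6 and 24.5].

Hence these $J$ averages agree with those of a mixture of pure phases. The gap distributions of pure phases form a compact set, by tightness and a diagonal argument. Let $J\to\infty$.

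**The cavity step.** By the Ghirlanda–Guerra identities and ultrametricity, the limiting overlap array of the system with two constraints removed is that of a Ruelle cascade [18]. The two missing gaps are independent Gaussian fields whose covariance is the overlap. Averages after their reinsertion depend continuously on the law of the overlap array.

For a cascade, reweighting by such fields preserves the law of the array. Conditionally on the array, the two rows are independent copies of the Parisi diffusion, branching at the prescribed overlaps [18, 19]. This is the standard invariance property for finite cascades, and it extends to general $\zeta$ by approximation.

The rows are exchangeable, so a second moment computation applies. It shows that the joint empirical gap law of finitely many replicas approaches the branching law determined by their overlaps. Moments converge as well. Indeed, the weight of a constraint is bounded above, and minus its logarithm is $O(1+h^2)$. By Jensen's inequality, the reweighted gap then has exponential tails.

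Every finite ultrametric pattern with overlaps in $\operatorname{supp}\zeta$ lies in the support of the array. Parisi solutions are continuous in $\zeta$ and in the terminal datum, locally in $C^2$ for $t>0$. A diagonal argument now proves (a) and the first two items of (b).

**Gradient identities.** Work with the unperturbed measure. The changes of variables $X^i\mapsto X^i+uX^j$ have Jacobian $1$ for $j\ne i$, and $(1+u)^N$ for $j=i$. They change $H$ by $u\nabla H(X^i)\cdot X^j+O(u^2N/\epsilon)$. By Markov's inequality, any fixed deviation of $\nabla H(X^i)\cdot X^j/N$ from $\delta_{ij}/\beta$ has exponentially small Gibbs probability.

Comparison with a ball of radius $\sqrt{N/\beta}$ around a minimizer gives the energy bound, again with exponentially small exceptions. Exponential bounds survive the vanishing perturbations. This completes (b). The gradient identities also exclude $0\in\mathcal T$, because $\nabla H$ is Lipschitz.

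**The replicon inequality.** Fix $q\in\operatorname{supp}\zeta$. Every neighborhood of $q$ has mass bounded below in the approximants, while their atoms tend to zero. Their supports therefore contain points $q_1<q_2$ that both tend to $q$.

In an approximant, take $n$ groups of $L$ replicas, with overlap $q_2$ within groups and $q_1$ between groups. Take $L$ further replicas that all branch at $q_1$. Let $\bar X_i$ be the mean of group $i$, and $\bar X$ the mean of the further replicas. As $N\to\infty$ and then $L\to\infty$, the vectors
$$v_i=\frac{\bar X_i-\bar X}{\sqrt{N(q_2-q_1)}}$$
become orthonormal. The joint empirical law of the gaps at $\bar X$ and $\bar X_i$ tends to that of $(\bar z_{q_1},\bar z_{q_2})$, where $\bar z$ is the martingale ending at $z_Q$.

Apply (8) with $\mathcal K=0$ and $D_\mu=d(h_\mu(\bar X))$, where $d\ge0$ is bounded and continuous. The extra columns replace $-1$ by $-1-N'/N$. We get
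$$\frac{\alpha\,\mathbb E\big[d(\bar z_{q_1})(\bar z_{q_2}-\bar z_{q_1})^2\big]}{q_2-q_1}\ge\alpha\,\mathbb E\frac{d(\bar z_{q_1})}{1+d(\bar z_{q_1})}-1-\eta .$$

Pass to the pure phase, and put $\tilde b=\chi b/\lambda$. The volatility of $\bar z$ is $1-\tilde b$, so
$$\alpha\mathbb E\,d(1-\tilde b)^2\ge\alpha\mathbb E\frac d{1+d}-1 .$$
Since $1-\tilde b\ge\epsilon/\lambda$, the variable $\bar z$ is a strictly increasing function of $z$. So $d=\tilde b/(1-\tilde b)$ is an admissible choice. It gives $\alpha\mathbb E\tilde b^2\le1$, which is (7). ∎

## Appendix C: Estimates on $m$ and $P$

*Proof of Lemma 4.* The function $b$ solves the Fisher–KPP equation noted in [8]:
$$\dot b=\tfrac12b''+\dot\ell\,m\,b'+\dot\ell\,b(1-b).$$
The maximum principle gives $0\le b\le1$ and $b'\le0$. The drift is non-increasing in $z$. So its evolution over a time $u$ maps functions bounded by one to functions with derivative at most $u^{-1/2}$. Duhamel's formula on $[t/2,t]$ gives $|b'|\lesssim t^{-1/2}$.

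The functions $\sqrt t\,m_0(z/\sqrt t)$ and $\sqrt t\,m_1(z/\sqrt t)$ solve (4) with $\dot\ell=0$ and $\dot\ell=1/t$ respectively. By comparison,
$$m_0(x)\le m(t,z)/\sqrt t\le m_1(x).\tag{28}$$
Both $m$ and $g$ are convex, so their derivatives are bounded by difference quotients. This gives (a) and (b). For example,
$$b(t,0)\ge\frac{m_0(0)-m_1(2)}2>\frac16,\qquad\int b(1-b)\,dz\le2m(t,0)\le2\sqrt t .$$

For (c), use (5). The drift of $z/\lambda$ is non-negative, which gives the first bound. The process $b$ is a supermartingale ending at $\mathbf 1_{z_Q<0}$, so $b\ge\pi$. The martingale $\varphi$ starts at or above $z_-/\lambda$, and its remaining quadratic variation is at most $\tau$. This gives the last bound. ∎

*Proof of Lemma 8.* Use the coordinate $y=z/\lambda$ and the clock $T=\tau(Q)-\tau(t)$. By (9), $T\lesssim1$, and $T\gtrsim1$ for $t\le Q/2$. The drift of $y$ in this clock is $V=\dot\lambda g$. It satisfies $V,V_y,V_{yy}\ge0$. By (28), $g\le t/|z|$ for $z<0$, so $V\le1/|y|$ there.

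The function $u=\partial_y\log P=\lambda P'/P$ solves
$$u_T=\tfrac12u_{yy}+uu_y-(Vu)_y-V_{yy}.$$
Comparison with a barrier $U$ is a linear statement. The ratio $Pe^{-\int U}$ solves a linear parabolic equation, whose potential is monotone in $y$ when $U$ is a supersolution or a subsolution. The corresponding monotonicity of the ratio is then preserved.

*Upper bound.* The function $U=Ce^{2T}(1+y_-^2)^{1/2}$ is a supersolution. Indeed $U_{yy}\le U$ and $-VU_y\le U$, and all other terms are non-positive.

It remains to check the bound at $q=Q/2$. Let $F(q,z)$ be the Parisi solution, so that $F'=\beta\varphi\ge0$. By Girsanov's theorem, the density of $z_q$ is the $\mathcal N(-\sigma,q)$ density multiplied by
$$e^{\zeta([0,q])F(q,z)}\;\mathbb E_{\rm bridge}\exp\Big(-\int_{[0,q]}F\,d\zeta\Big).$$
The expectation is non-increasing in the endpoint $z$. Hence $P'/P\le-(z+\sigma)/q+\dot\ell m\lesssim1+z_-$ at $q=Q/2$, where $\lambda\asymp1$.

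*Lower bound.* Let $y_0=-\sigma/\lambda(Q)$ and $U_0=\partial_y\log\Theta((y_0-y)/\sqrt T)$. This function is negative and decreasing in $y$, and it solves the equation with $V=0$. Therefore
$$U_0-\int_0^T\|V_{yy}\|_\infty\,dT'$$
is a subsolution. It lies below $u$ initially, as one sees by replacing the starting point by a narrow Gaussian and using $m_1(-x)\ge x$.

By Lemma 4, the integral is at most $C\int_t^Q\dot\lambda(r)\,r^{-1/2}dr$. For $t\le Q/2$ we also have $U_0\ge-C(1+y_+)$. This proves (10).

Finally, (10) and $\int P=1$ give $P(Q/2,\cdot)\lesssim1$. The Feynman–Kac formula (23) and $b\le1$ then give $P\lesssim1/\lambda$. ∎
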